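# Linear regularity of large sparse convex systems: exponential localization, size-independent error bounds, and Hoffman's bound on lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex systems in which each constraint involves a bounded number of blocks of variables, and each block occurs in a bounded number of constraints. For such systems, linear regularity alone forces exponential localization: the influence of a violated constraint on the projection error decays exponentially with distance, over a length of the order of the regularity constant. If the interaction graphs have subexponential growth, then a size-independent error bound in one $\ell^p$ norm yields one in every $\ell^p$ norm. On such graphs, a uniform version of the standard constraint qualification gives a size-independent Euclidean error bound on sup-norm balls. The growth condition cannot be weakened. For a consistent translation-invariant system of linear inequalities on discrete tori, with a fixed right-hand side, we prove that the Hoffman constants stay bounded exactly when two explicit trigonometric matrices have constant rank. Otherwise they grow at least linearly in the side length. A similar criterion characterizes size-independent bounded linear regularity for translation-invariant matrix inequalities. Both criteria are decidable for rational data.

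**Key words.** bounded linear regularity – constant rank – constraint qualification – exponential decay – Hoffman's error bound – linear regularity – property (G) – quadratic growth – sparse systems

## 1. Introduction

### Four topics

**The size of error bound constants.** Bauschke, Borwein and Li [4] proved that the standard constraint qualification implies bounded linear regularity, the property behind linear rates for projection algorithms [3]. The constant in [4, Theorem 7] grows like $\|P_Cx-z\|/\delta$, where $z$ is a relative interior point with margin $\delta$. With $N$ variables of moderate size, this is of order $\sqrt N$. Hoffman's constant [10] for linear inequalities has exact formulas [15], but they involve a maximum over exponentially many subsystems. Recent explicit estimates for special classes appear in [5, 13]. We ask when the constants are independent of the size of the system.

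**Decay of influence.** The inverse of a well-conditioned band matrix decays exponentially away from the diagonal (Demko, Moss and Smith [8]; compare Combes and Thomas [6]). Analogues for the sensitivity of optimization problems assume strong convexity [16], or linear independence of the active constraints together with a strong second-order condition [20]. These assumptions give locally unique solutions, which a feasibility problem rarely has.

**Independence of the norm.** A suitably localized linear operator that is bounded below on one $\ell^p$ space is bounded below on all of them [1, 19, 22]. Sun [21] has a nonlinear inversion theorem for localized strictly monotone maps. Systems of inequalities are covered by neither result.

**Finite-size criteria.** Knabe [12] deduced the spectral gap of a frustration-free spin system from the gaps of small subsystems; see [2] for lattices of any dimension. For general translation-invariant Hamiltonians, the existence of a gap is undecidable [7]. Both questions have natural counterparts for error bounds.

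We shall see that linear regularity is all the nondegeneracy needed to develop these topics for convex systems.

### Notation

Let $(V,\rho)$ be a finite metric space of *sites*, and let $X=\prod_{s\in V}X_s$ be a product of Euclidean spaces. For $x\in X$, we write $|x|$ for the function $s\mapsto\|x_s\|$ and $\|x\|_p$ for its $\ell^p$ norm. The corresponding distance is $d_p$. The subscript is omitted when $p=2$, and $P_C$ is the Euclidean projection. Scalar functions on $V$ multiply vectors site by site. For convex analysis we refer to [18].

The letters $a$ and $K$ denote small and large positive constants, which may change from line to line. Their dependence is indicated in each statement.

### Definitions and results

**Sparse systems.** Let $\Omega=\prod_s\Omega_s$, where each $\Omega_s\subseteq X_s$ is convex. A *$\Delta$-sparse system* is a finite family $g=(g_i)_{i\in I}$ of quasiconvex *residuals* $g_i:\Omega\to[0,\infty[$ such that:

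- $g_i$ depends only on the sites in a nonempty set $S_i$ of diameter at most $1$, its *support*;
- each support has at most $\Delta$ sites, and each site lies in at most $\Delta$ supports;
- $g_i$ is $1$-Lipschitz whenever $S_i$ has more than one site.

Except in Section 4, we assume that $C:=\{x\in\Omega:g(x)=0\}$ is nonempty and closed.

The main example is a *$\Delta$-sparse collection* of closed convex sets $C_i$, where $\Omega=X$ and $g_i=d(\cdot,C_i)$. One may take for $\rho$ the path metric of the graph that joins sites lying in a common support, treating its components separately.

**Regularity.** For $1\le p\le\infty$ and $\kappa\ge1$, the system is *$p$-regular with constant $\kappa$* if
$$d_p(x,C)\le\kappa\|g(x)\|_p,\qquad\forall x\in\Omega.$$
For collections of sets, $2$-regularity is linear regularity in the sum-of-squares form of [4, Proposition 6 and Fact 1].

**Weights.** A function $w:V\to\,]0,\infty[$ is *$\varepsilon$-slow* if $\log w$ is $\varepsilon$-Lipschitz. We fix $s_i\in S_i$, and let $w$ multiply families indexed by $I$ through $w_i:=w(s_i)$.

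**Growth.** Put $\Lambda(\varepsilon):=\max_s\sum_te^{-\varepsilon\rho(s,t)}$. A class of spaces $V$ has *subexponential growth* if $\Lambda(\varepsilon)$ is bounded over the class for each $\varepsilon>0$. Subsets of $\mathbb Z^d$ and the tori $(\mathbb Z/n)^d$ satisfy $\Lambda(\varepsilon)\le K_d\,\varepsilon^{-d}$ for $\varepsilon\le1$.

Our main results on sparse systems are the following.

**R1** If the system is $2$-regular with constant $\kappa$, then
$$\|(x-P_Cx)_s\|^2\le K\kappa^2\sum_ie^{-a\rho(s,s_i)/\kappa}g_i(x)^2,\qquad\forall x\in\Omega,\ \forall s\in V,$$
where $a$ and $K$ depend only on $\Delta$. No growth condition is needed.

**R2** Under subexponential growth, size-independent $p$-regularity for one $p$ implies it for all $p\in[1,\infty]$.

**R3** Under subexponential growth, the standard constraint qualification gives a size-independent error bound on sup-norm balls about the relative interior point. Here the interior margin and the regularity constant of the polyhedral part must be uniform.

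**R4** For a consistent translation-invariant system of linear inequalities on $(\mathbb Z/n)^d$, boundedness of the Hoffman constants is equivalent to two constant rank conditions.

We also obtain two applications.

**A1** A Demko–Moss–Smith theorem for sparse smooth convex objectives with separable nonsmooth terms, assuming global quadratic growth in place of strong convexity.

**A2** A size-independent sup-norm convergence estimate for simultaneous projections, under linear regularity and subexponential growth.

### Plan of the paper

Section 2 proves R1, its dual form, and the two applications. Section 3 proves R2 and R3 and shows that the growth condition is necessary. Section 4 contains a finite-size criterion. Section 5 treats translation-invariant systems.

## 2. Exponential localization

### Cutting and pasting

Slowly varying weights and cutoffs are standard tools in the linear theory [6, 19, 22]. Here we use cutoffs to form convex combinations of solutions. For $f:V\to[0,\infty[$, put $\sigma_i(f):=\sum_{s\in S_i}f(s)$.

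**Proposition 1.** *Suppose $0<\varepsilon\le1$ and $w$ is $\varepsilon$-slow.*

*(i) If $y,z\in\Omega$ and $\theta:V\to[0,1]$ is $\varepsilon$-Lipschitz, then $\theta y+(1-\theta)z\in\Omega$ and*
$$g_i(\theta y+(1-\theta)z)\le\max\{g_i(y),g_i(z)\}+\varepsilon\sigma_i(|y-z|).$$

*(ii) $\|\sigma(f)\|_p\le\Delta\|f\|_p$ and $\|w\sigma(f)\|_p\le e\Delta\|wf\|_p$.*

*(iii) If $r_i\in X$ vanishes outside $S_i$ and $\|r_i\|\le\gamma_i$, then for every $u\in X$,*
$$\Big|\Big\langle\sum_ir_i,w^2u\Big\rangle-\sum_iw_i^2\langle r_i,u\rangle\Big|\le3\Delta\varepsilon\|w\gamma\|\,\|wu\|.$$

*Proof.* (i): Compare with $\theta(s_i)y+(1-\theta(s_i))z$, whose $i$th residual is at most the displayed maximum. On $S_i$ the two points differ by at most $\varepsilon|y-z|$. They agree there if $S_i$ is a singleton.

(ii): The incidence matrix of the supports has row and column sums at most $\Delta$, so Schur's test applies. Also, $w_i\le e\,w(s)$ for $s\in S_i$.

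(iii): For $s\in S_i$ we have $|w(s)^2-w_i^2|\le2\sinh(\varepsilon)\,w_iw(s)\le3\varepsilon w_iw(s)$. The left side is therefore at most $3\varepsilon\sum_iw_i\gamma_i\sigma_i(w|u|)$. Apply Cauchy–Schwarz and (ii). □

Let $w=e^\varphi$ be $\varepsilon$-slow, with $\varepsilon\le1$. We slice $V$ along the level sets of $\varphi$. For $k\in\mathbb Z$, put
$$\chi_k:=(1-|\varphi-k|)^+,\qquad\psi_k:=\min\{1,(2-|\varphi-k|)^+\},$$
$$V_k:=\{s:|\varphi(s)-k|<3\},\qquad I_k:=\{i:\psi_k\text{ is not identically zero on }S_i\}.$$
Since $\varphi$ varies by at most $1$ on each support, the following hold.

- **(L1)** $\chi_k$ and $\psi_k$ are $\varepsilon$-Lipschitz, $\psi_k\chi_k=\chi_k$, $\sum_k\chi_k=1$, and $\sum_kk\chi_k=\varphi$.
- **(L2)** If $i\in I_k$, then $S_i\subseteq V_k$. Each site lies in at most six of the sets $V_k$.
- **(L3)** If $|k-l|\ge5$, then $\psi_k\psi_l=0$ and $I_k\cap I_l=\emptyset$.

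Given $x\in\Omega$ and $c\in C$, write
$$u:=x-c,\qquad\gamma:=g(x)+\varepsilon\sigma(|u|).\tag{1}$$
Proposition 1(i) gives
$$g(c+\chi_ku)\le\gamma1_{I_k}.\tag{2}$$
By (L2), for $t\in[0,1]$,
$$\big\|\big(e^{tk}\|\gamma1_{I_k}\|_p\big)_k\big\|_p\le6^{1/p}e^3\|w^t\gamma\|_p.\tag{3}$$

### Weighted error bounds

**Theorem 1 (regularity survives slow weights).** *Suppose a $\Delta$-sparse system is $p$-regular with constant $\kappa$, where $1\le p\le\infty$. Let $K_0:=36e^6$ and $0<\varepsilon\le1/(20e\Delta K_0\kappa)$. Then every $\varepsilon$-slow weight $w$ satisfies*
$$\min_{c\in C}\|w(x-c)\|_p\le K_0\kappa\|wg(x)\|_p,\qquad\forall x\in\Omega.$$

*Proof.* For $t\in[0,1]$, let $\kappa(t)$ be the least constant in the error bound with weight $w^t$. Then $\kappa(0)\le\kappa$ and $\kappa(t')\le e^{2|t-t'|\,\|\varphi\|_\infty}\kappa(t)$. Hence $\kappa(\cdot)$ is finite and continuous, and it suffices to prove
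$$\kappa(t)\le2K_0\kappa\quad\Longrightarrow\quad\kappa(t)\le K_0\kappa.\tag{4}$$
Assume the left side. Fix $x\in\Omega$, let $c\in C$ minimize $\|w^t(x-c)\|_p$, and adopt the notation (1). Put $D:=\|w^tu\|_p$.

*Step 1: repair each layer.* By (2) and the unweighted bound, there are points
$$c_k=c+\chi_ku+\eta_k\in C,\qquad\|\eta_k\|_p\le\kappa\|\gamma1_{I_k}\|_p.$$
Put $E:=\sum_k1_{V_k}|\eta_k|$. By (L2) and (3),
$$\|w^tE\|_p\le6^{1-1/p}e^3\big\|(e^{tk}\|\eta_k\|_p)_k\big\|_p\le\tfrac16K_0\kappa\|w^t\gamma\|_p.\tag{5}$$

*Step 2: paste the repairs together.* Define
$$y^j:=c+\sum_{k\equiv j\ (\mathrm{mod}\ 5)}\psi_k(c_k-c),\qquad y:=\frac15\sum_{j=0}^4y^j.$$
By (L3), $y^j\in\Omega$. On a support $S_i$, the point $y^j$ agrees either with $c$ or with $\psi_kc_k+(1-\psi_k)c$ for one $k$ with $i\in I_k$. Proposition 1(i) and (L2) give $g(y^j)\le\varepsilon\sigma(|u|+E)$. By quasiconvexity,
$$g(y)\le\varepsilon\sigma(|u|+E).$$
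Moreover, (L1) gives $y=c+\frac15u+\frac15\sum_k\psi_k\eta_k$, so that
$$|x-y|\le\tfrac45|u|+\tfrac15E.$$

*Step 3: use the minimality of $c$.* Apply the weighted bound with constant $\kappa(t)$ to $y$. The triangle inequality and Proposition 1(ii) yield
$$D\le\tfrac45D+\tfrac15\|w^tE\|_p+\kappa(t)\,\varepsilon e\Delta\,(D+\|w^tE\|_p).$$
Since $\kappa(t)\varepsilon e\Delta\le\frac1{10}$, we obtain $D\le3\|w^tE\|_p$. By (5),
$$D\le\tfrac12K_0\kappa\big(\|w^tg(x)\|_p+\varepsilon e\Delta D\big)\le\tfrac12K_0\kappa\|w^tg(x)\|_p+\tfrac12D.$$
This proves (4). □

### Nearest points

The solution supplied by Theorem 1 depends on the weight. For finite $p$, an ordinary nearest point works for all slow weights at once.

**Theorem 2 (regularity implies exponential localization).** *Let $1\le p<\infty$. There are $a,K>0$, depending only on $p$ and $\Delta$, with the following property. Suppose a $\Delta$-sparse system is $p$-regular with constant $\kappa$, $x\in\Omega$, and $c$ is any $\ell^p$-nearest point to $x$ in $C$. Then*
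$$\|w(x-c)\|_p\le K\kappa\|wg(x)\|_p\qquad\text{for every }(a/\kappa)\text{-slow weight }w.$$

*Proof.* Put $\varepsilon:=a/\kappa$, write $w=e^\varphi$, and adopt (1). By optimality of $c$, some subgradient $y$ of $\frac1p\|\cdot\|_p^p$ at $u$ lies in $N_C(c)$. It satisfies $\langle y_s,u_s\rangle=\|u_s\|^p$ and $|y|\le|u|^{p-1}$. For $p=1$, the last inequality means $|y|\le1$.

The weight $\omega_k:=e^{p|\varphi-k|}$ is $p\varepsilon$-slow and is at most $e^{3p}$ on $V_k$. For small $a$, Theorem 1 and (2) provide points
$$c_k=c+\chi_ku+\eta_k\in C,\qquad\|\omega_k\eta_k\|_p\le K\kappa\|\gamma1_{I_k}\|_p.\tag{6}$$
Because $\langle y,c_k-c\rangle\le0$, we have
$$\sum_s\chi_k|u|^p=\langle y,\chi_ku\rangle\le\sum_s|y|\,|\eta_k|.$$
By (L1) and convexity of the exponential, $w^p\le\sum_ke^{pk}\chi_k$. Multiply the last display by $e^{pk}$, sum over $k$, and apply Hölder's inequality. This gives
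$$\|wu\|_p^p\le\sum_sw^{p-1}|y|\,F\le\|wu\|_p^{p-1}\|F\|_p,$$
where
$$F:=\sum_ke^{pk-(p-1)\varphi}|\eta_k|\le\sum_ke^{-|\varphi-k|}\,e^k\omega_k|\eta_k|.$$
Since $\sum_ke^{-|\varphi-k|}\le3$, it follows from (6) and (3) that
$$\|F\|_p\le3\big\|(e^k\|\omega_k\eta_k\|_p)_k\big\|_p\le K\kappa\|w\gamma\|_p.$$
Thus $\|wu\|_p\le K\kappa\|wg(x)\|_p+Kae\Delta\|wu\|_p$, with $K$ independent of $a$. For small $a$, the last term is absorbed by the left side. □

Taking $p=2$ and $w=e^{-a\rho(s,\cdot)/\kappa}$ gives R1.

*Example 1.* The decay length has the correct order. On $V=\{0,\dots,n\}$, consider the hyperplanes $x_0=0$ and $x_s=qx_{s-1}$, where $0<q<1$. Then $C=\{0\}$, and a geometric series shows that the collection is $2$-regular with constant $\sqrt2/(1-q)$. The point $x_s=q^s$ violates only the first constraint, and its error at site $s$ is $q^s$.

### A weighted property (G)

In [4], linear regularity is dual to Jameson's property (G), the bounded decomposition of normals. This property also survives slow weights.

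**Corollary 1.** *Suppose a $\Delta$-sparse collection $\{C_i\}$ is $2$-regular with constant $\kappa$, and $w$ is as in Theorem 1. If $c\in C$ and $y\in N_C(c)$, then $y=\sum_iy_i$ for some $y_i\in N_{C_i}(c)$ with*
$$\sum_iw_i^2\|y_i\|^2\le K_0^2\kappa^2\|wy\|^2.$$

*Proof.* For $c'\in C$ we have $\langle y,x-c\rangle\le\langle y,x-c'\rangle$. Theorem 1, with weight $1/w$, gives
$$\langle y,x-c\rangle\le K_0\kappa\|wy\|\,\|g(x)/w\|,\qquad\forall x\in X.$$
Hence $y$ lies in $K_0\kappa\|wy\|$ times the subdifferential of $\|g(\cdot)/w\|$ at $c$. By the chain rule, that subdifferential consists of the sums $\sum_iy_i$ with $y_i\in N_{C_i}(c)$ and $\sum_iw_i^2\|y_i\|^2\le1$. □

### Applications

**Theorem 3 (decay under quadratic growth).** *Let $f(x)=\sum_if_i(x)+\sum_sh_s(x_s)$. Suppose the $f_i$ are convex, have $1$-Lipschitz gradients, and have supports as in a $\Delta$-sparse system. Suppose the $h_s$ are closed proper convex, $C:=\operatorname{argmin}f\ne\emptyset$, and*
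$$f(x)-\min f\ge\tfrac\mu2d^2(x,C),\qquad\forall x\in X,$$
*where $0<\mu\le1$. Then, with $a,K$ depending only on $\Delta$, every $(a\sqrt\mu)$-slow weight satisfies*
$$\|w(x-P_Cx)\|\le\frac K\mu\|wv\|\qquad\text{whenever }v\in\partial f(x).$$

*Proof.* Fix $z\in C$, put $b:=\sum_i\nabla f_i(z)$, and define
$$\tilde f_i:=f_i-f_i(z)-\langle\nabla f_i(z),\cdot-z\rangle,\qquad\tilde h_s:=h_s-h_s(z_s)+\langle b_s,\cdot-z_s\rangle.$$
These functions are nonnegative, since $-b_s\in\partial h_s(z_s)$, and their sum is $f-\min f$. The descent lemma gives $\|\nabla\tilde f_i\|^2\le2\tilde f_i$, so $(2\tilde f_i)^{1/2}$ is $1$-Lipschitz.

The residuals $(2\tilde f_i)^{1/2}$ and $(2\tilde h_s)^{1/2}$ therefore form a $(\Delta+1)$-sparse system $g$ on $\Omega=\prod_s\operatorname{dom}h_s$. Its solution set is $C$, and it is $2$-regular with constant $\kappa=\mu^{-1/2}$. For $u:=x-P_Cx$, Theorem 2 gives
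$$\|wu\|\le K\kappa\|wg(x)\|.\tag{7}$$
Write $v=\sum_i\nabla\tilde f_i(x)+q$ with $q_s\in\partial\tilde h_s(x_s)$. All the functions $\tilde f_i,\tilde h_s$ vanish at $P_Cx$. By convexity and Proposition 1(iii),
$$\begin{aligned}\tfrac12\|wg(x)\|^2&\le\sum_iw_i^2\langle\nabla\tilde f_i(x),u\rangle+\langle q,w^2u\rangle\\&\le\|wv\|\,\|wu\|+3\Delta\frac a\kappa\|wg(x)\|\,\|wu\|.\end{aligned}$$
For small $a$, (7) bounds the last term by $\frac14\|wg(x)\|^2$. Hence $\|wg(x)\|^2\le4\|wv\|\|wu\|$, and a second use of (7) finishes the proof. □

For a positive definite quadratic $f$, this gives decay over a length of the order of the square root of the condition number, as in [8].

**Corollary 2.** *Suppose a $\Delta$-sparse collection $\{C_i\}$ is $2$-regular with constant $\kappa$. Let*
$$x^{n+1}:=x^n-\tau\sum_i(x^n-P_{C_i}x^n),\qquad\tau:=\frac1{15\Delta}.$$
*Then $x^n$ converges to some $x^\infty\in C$. With $a,K$ depending only on $\Delta$, every weight as in Theorem 1 satisfies*
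$$\|w(x^n-x^\infty)\|\le K\kappa^3(1-a/\kappa^2)^n\|wg(x^0)\|.$$

*Proof.* Let $D_n:=\min_{c\in C}\|w(x^n-c)\|$ be attained at $c$. Put $u:=x^n-c$, $r_i:=x^n-P_{C_i}x^n$, and $G_n:=\|wg(x^n)\|$. We have $D_n\le K_0\kappa G_n$ and $\langle r_i,u\rangle\ge\|r_i\|^2$. Proposition 1(iii) thus gives $\langle\sum_ir_i,w^2u\rangle\ge\frac12G_n^2$. Also, $\|w\sum_ir_i\|^2\le e^2\Delta G_n^2$. Consequently,
$$D_{n+1}^2\le D_n^2-\tau G_n^2+\tau^2e^2\Delta G_n^2\le D_n^2-\tfrac\tau2G_n^2.$$
It follows that $D_{n+1}\le(1-a/\kappa^2)D_n$ and $\|w(x^{n+1}-x^n)\|\le KG_n\le KD_n$. Sum the geometric series and use $D_0\le K_0\kappa G_0$. □

Under subexponential growth, the weights $e^{-\varepsilon\rho(s,\cdot)}$ turn this into a bound for $\|x^n-x^\infty\|_\infty$ in terms of $\|g(x^0)\|_\infty$, independent of the number of sites. This is A2.

## 3. Size-independent error bounds

### Changing the norm

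**Theorem 4 (one norm controls all norms).** *Suppose a $\Delta$-sparse system is $p$-regular with constant $\kappa$, for some $p\in[1,\infty]$. There are $a,K>0$, depending only on $p$ and $\Delta$, such that every $x\in\Omega$ admits $c\in C$ with*
$$\|x_s-c_s\|\le K\kappa\sum_ie^{-a\rho(s,s_i)/\kappa}g_i(x),\qquad\forall s\in V.\tag{8}$$
*For every $q\in[1,\infty]$, the system is $q$-regular with constant $K\kappa\Lambda(a/\kappa)$.*

*Proof.* For $p<\infty$, apply Theorem 2 with $w=e^{-a\rho(s,\cdot)/\kappa}$ and use $\|\cdot\|_p\le\|\cdot\|_1$. The nearest point does not depend on $s$.

For $p=\infty$ and $x\notin C$, let $m(s)$ be the sum in (8). Then $1/m$ is $(a/\kappa)$-slow and $g_i(x)\le m(s_i)$. Theorem 1 with this weight gives (8).

The kernel in (8) has row and column sums at most $\Delta\Lambda(a/\kappa)$. Schur's test proves the last statement. □

### The standard constraint qualification

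The next theorem replaces the Euclidean norm in the constant of [4, Theorem 7] by the sup norm. Its middle step is Robinson's convexity argument [17].

**Theorem 5.** *Let $\{C_i\}_{i\in I}$ be a $\Delta$-sparse collection, $z\in C$, and $0<\delta\le M$. Partition $I$ into $I'$ and $I''$. Suppose that:*

*(i) $\operatorname{aff}C_i\cap B(z;\delta)\subseteq C_i$ for all $i\in I'$;*

*(ii) the sets $\operatorname{aff}C_i$ $(i\in I')$ and $C_i$ $(i\in I'')$ form a $2$-regular collection with constant $\kappa$.*

*Then*
$$d^2(x,C)\le K\sum_id^2(x,C_i)\qquad\text{whenever }\|x-z\|_\infty\le M,$$
*where $K$ depends only on $\Delta$, $\kappa$, $M/\delta$, and an upper bound for the function $\Lambda$.*

*Proof.* Passing to affine hulls preserves supports. By Theorem 4, the collection in (ii) is $\infty$-regular with a constant $\kappa'$ depending only on the listed data.

Let $\Omega:=\{x:\|x-z\|_\infty\le M\}$ and $x\in\Omega\setminus C$. Put $r:=\max_id(x,C_i)$ and $r':=(1+\Delta\kappa')r$. Choose a point $x'$ in all the sets of (ii) with $\|x-x'\|_\infty\le\kappa'r$. Then $d(x',C_i)\le r'$ for every $i$. Define
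$$x'':=(1-\theta)x'+\theta z,\qquad\theta:=\frac{r'}{r'+\delta}.\tag{9}$$
For $i\in I'$, assumption (i) gives
$$x''=(1-\theta)P_{C_i}x'+\theta\Big(z+\frac\delta{r'}(x'-P_{C_i}x')\Big)\in C_i.$$
For $i\in I''$, we have $x''\in C_i$ by convexity. Since $\|x'-z\|_\infty\le M+r'$ and $\delta\le M$,
$$\|x''-z\|_\infty\le M,\qquad\|x''-x'\|_\infty\le r'M/\delta.\tag{10}$$
The system restricted to $\Omega$ is thus $\infty$-regular with constant $\kappa'+(1+\Delta\kappa')M/\delta$. Apply Theorem 4 once more, and use $d(x,C)\le d(x,C\cap\Omega)$. □

*Remark 1.* Under the standard constraint qualification, the sets indexed by $I''$ are polyhedral, so (ii) holds for some $\kappa$ by Hoffman's theorem. If every $C_i$ contains $B(z;\delta)$, take $I'=I$; then (ii) is trivial.

*Example 2 (subexponential growth is necessary).* Take a class of connected graphs of bounded degree on which $\Lambda(2\varepsilon)$ is unbounded, for some $\varepsilon>0$. In each graph choose a site $o$ attaining $\Lambda(2\varepsilon)$, and consider the halfspaces
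$$x_o\ge1,\qquad x_t\ge e^{-\varepsilon}x_s\quad(s,t\text{ adjacent}).$$
Adding a constant to all coordinates repairs any point, so the $\infty$-regularity constants are uniformly bounded. The point $z\equiv2$ has a uniform interior margin. However, $\|g(0)\|=1$, while every solution satisfies $x_t\ge e^{-\varepsilon\rho(o,t)}$. Hence $d^2(0,C)\ge\Lambda(2\varepsilon)$, and both R2 and R3 fail for this class.

## 4. From cubes to the whole system

In this section, $V\subset\mathbb Z^d$ carries the sup metric, and consistency is not assumed. A *cube of radius $\ell$* is a set $Q_q=\{s:\|s-q\|_\infty\le\ell\}$ with $q\in\mathbb Z^d$. Its subcollection consists of the sets $C_i$ with $S_i\subseteq Q_q$. The following proof is an overlapping domain decomposition argument (compare [23]).

**Theorem 6 (finite-size criterion).** *Let $\{C_i\}$ be $\Delta$-sparse, $1\le p\le\infty$, and $\ell\ge1$ an integer. Suppose the subcollection of every cube of radius $\ell$ is consistent and $p$-regular with constant*
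$$\kappa\le\frac{\ell}{2d\Delta3^d}.$$
*Then $\bigcap_iC_i\ne\emptyset$, and the whole collection is $p$-regular with constant $2\cdot3^d\kappa$.*

*Proof.* For $q\in\ell\mathbb Z^d$, let $\chi_q(s):=\prod_j(1-|s_j-q_j|/\ell)^+$. These functions are $(d/\ell)$-Lipschitz and sum to $1$. Any support that meets $\{\chi_q>0\}$ lies in $Q_q$, and each site lies in at most $3^d$ of these cubes.

Given $x$, let $c_q$ be an $\ell^p$-nearest solution of the subcollection of $Q_q$. Put
$$x':=\sum_q\chi_qc_q,\qquad E:=\sum_q1_{Q_q}|c_q-x|.$$
Then $|x'-x|\le E$ and $\|E\|_p\le3^d\kappa\|g(x)\|_p$.

The point $\sum_q\chi_q(s_i)c_q$ lies in $C_i$. It differs from $x'$ by $\sum_q(\chi_q-\chi_q(s_i))(c_q-x)$, which is bounded on $S_i$ by $(d/\ell)E$. Hence
$$\|g(x')\|_p\le(d\Delta/\ell)\|E\|_p\le\tfrac12\|g(x)\|_p.$$
The iterates of $x\mapsto x'$ therefore converge to a solution within distance $2\cdot3^d\kappa\|g(x)\|_p$ of $x$. □

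*Remark 2.* The threshold has the right order in $\ell$. The equations $x_0=0$, $x_{s+1}=x_s$, $x_n=1$ are inconsistent. Yet for $2\ell<n$, each cube subsystem is consistent with constant $O(\ell)$.

Theorem 6 is a convex analogue of the criteria in [2, 12]. It yields exact consistency from a regularity hypothesis, whereas no-dimensional Helly theorems (see [11]) yield approximate consistency without one.

## 5. Translation-invariant systems

### Matrix inequalities and bounded linear regularity

Let $\mathbb S^m$ be the space of real symmetric matrices with the Frobenius norm. We write $W_-$ for the negative part of $W$, so that $\|W_-\|$ is its distance to the positive semidefinite cone.

Fix a finite set $T\subset\mathbb Z^d$ containing $0$, linear maps $A_t:\mathbb R^k\to\mathbb S^m$ for $t\in T$, and $B\in\mathbb S^m$. On $V=(\mathbb Z/n)^d$, consider
$$B+(Ax)_s\succeq0\quad(s\in V),\qquad(Ax)_s:=\sum_{t\in T}A_tx_{s+t}.\tag{11}$$
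Let $C_n$ be the solution set, and put $g_s(x):=\|(B+(Ax)_s)_-\|$. After rescaling the metric and the residuals by constants independent of $n$, this is a sparse system. The tori have subexponential growth, so Theorem 4 applies uniformly in $n$. Constants in this section never depend on $n$.

The *cell system* is $B+\bar A\xi\succeq0$, where $\bar A:=\sum_tA_t$ and $\xi\in\mathbb R^k$. By averaging, (11) is consistent exactly when the cell system is, and we assume this. Choose a cell solution $z$ for which $B+\bar Az$ has maximal rank, and regard $z$ as a constant function on $V$. Let the columns of $N$ be an orthonormal basis of $\ker(B+\bar Az)$. Define
$$(A'v)_s:=N^{\mathsf T}(Av)_sN,\qquad(A''v)_s:=(Av)_sN.$$
By maximality, the matrix of every cell solution annihilates $N$. For $x\in C_n$, the positive semidefinite matrices $B+(Ax)_s$ average to such a matrix, so each of them annihilates $N$. Thus
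$$C_n\subseteq z+\ker A''.\tag{12}$$

The *symbol* of $A$ is the map $\hat A(\vartheta):=\sum_te^{\mathrm i\langle t,\vartheta\rangle}A_t$ on $\mathbb C^k$, for $\vartheta\in\mathbb R^d$. The symbols of $A'$ and $A''$ are defined in the same way. Consider the following conditions.

- **(a)** If $\xi\in\mathbb R^k$ and $\hat A'(0)\xi\succeq0$, then $\hat A'(0)\xi=0$.
- **(b)** $\ker\hat A'(\vartheta)=\ker\hat A''(\vartheta)$ for all $\vartheta$, and the dimension of this kernel does not depend on $\vartheta$.

At $\vartheta=0$, these correspond to Pataki's conditions for a well-behaved semidefinite system [14]. Constant rank is the familiar condition for estimates on linear differential operators [9].

**Proposition 2.** *If (a) and (b) hold, then*
$$d_\infty(v,\ker A'')\le K\max_s\|((A'v)_s)_-\|,\qquad\forall n,\ \forall v.$$

*Proof.* Each step is carried out in the norm that suits it.

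*In $\ell^2$.* By (b) and the discrete Fourier transform, $\ker A'=\ker A''$. Constant rank and compactness bound the nonzero singular values of $\hat A'(\vartheta)$ away from zero. By Parseval's identity, the equations $A'v=0$ are uniformly $2$-regular. Theorem 4 gives
$$d_1(v,\ker A')\le K\sum_s\|(A'v)_s\|.$$

*In $\ell^1$.* By (a) and separation, some $Y\succ0$ is orthogonal to $\hat A'(0)\mathbb R^k$. The matrices $W_s:=(A'v)_s$ sum to $\hat A'(0)\sum_sv_s$. Hence
$$\sum_s\langle Y,(W_s)_+\rangle=\sum_s\langle Y,(W_s)_-\rangle,$$
and so $\sum_s\|W_s\|\le K\sum_s\|(W_s)_-\|$. The inequalities $(A'v)_s\succeq0$ therefore have solution set $\ker A'$ and are uniformly $1$-regular.

*In $\ell^\infty$.* Theorem 4, applied to these inequalities, gives the assertion. □

**Theorem 7.** *For a consistent system (11), the following are equivalent.*

*(i) For every $M>0$ there is $\kappa$ such that $d(x,C_n)\le\kappa\|g(x)\|$ for all $n$ and all $x$ with $\|x-z\|_\infty\le M$.*

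*(ii) Conditions (a) and (b) hold.*

*Proof.* "(i)⇒(ii)": The tangent cone of the semidefinite cone at $B+\bar Az$ is $\{W:N^{\mathsf T}WN\succeq0\}$. Insert $x=z+\tau v$ in (i), use (12), divide by $\tau$, and let $\tau\downarrow0$. This gives
$$d^2(v,\ker A'')\le\kappa^2\sum_s\|((A'v)_s)_-\|^2\le\kappa^2\|A'v\|^2.\tag{13}$$
For $n=1$, the first inequality implies (a).

The inequality between the outer terms extends to complex $v$. Testing it on Fourier modes gives
$$d(\zeta,\ker\hat A''(\vartheta))\le\kappa\|\hat A'(\vartheta)\zeta\|,\qquad\forall\zeta\in\mathbb C^k,\ \forall\vartheta\in(2\pi/n)\mathbb Z^d.\tag{14}$$
At these $\vartheta$, we therefore have $\|\hat A''(\vartheta)\zeta\|\le K\|\hat A'(\vartheta)\zeta\|$. Since $\ker\hat A''(\vartheta)\subseteq\ker\hat A'(\vartheta)$, it also follows that $\hat A'(\vartheta)$ has no singular value in $]0,1/\kappa[$.

By density and continuity, both statements hold for all $\vartheta$. The first gives equality of the kernels. The second, with connectedness of $\mathbb R^d$, gives constant rank.

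"(ii)⇒(i)": Let $\Omega:=\{x:\|x-z\|_\infty\le M\}$, $x\in\Omega$, and $r:=\|g(x)\|_\infty>0$. We have $(A'(x-z))_s=N^{\mathsf T}(B+(Ax)_s)N$. Proposition 2 therefore yields $x'\in z+\ker A''$ and $r'=Kr$ with
$$\|x-x'\|_\infty\le r',\qquad B+(Ax')_s\succeq-r'(I-NN^{\mathsf T}).$$
Fix $\delta\in\,]0,M]$ such that $B+\bar Az\succeq\delta(I-NN^{\mathsf T})$. The point $x''$ of (9) lies in $C_n$ and satisfies (10). The system restricted to $\Omega$ is thus uniformly $\infty$-regular, and Theorem 4 gives (i). □

### Linear inequalities and Hoffman's bound

Now let the data be diagonal, so that (11) reads $b+(Ax)_s\ge0$ in $\mathbb R^m$. Let $H_n$ be the least constant such that
$$d(x,C_n)\le H_n\|(b+Ax)_-\|,\qquad\forall x.$$
It is finite by Hoffman's theorem [10].

Let $J$ be the set of rows that vanish on all solutions of $b+\bar A\xi\ge0$. Let $J_0$ be the corresponding set for $\bar A\xi\ge0$. Then $J\subseteq J_0$.

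Both $A'$ and $A''$ now amount to the rows $A_J$. Condition (a) is automatic: if $\bar A_J\xi\ge0$, then $z+\tau\xi$ is a cell solution for small $\tau>0$, which forces $\bar A_J\xi=0$. Theorem 7(i) therefore holds exactly when $\hat A_J$ has constant rank. The global bound needs one further condition. A matrix with no rows counts as having constant rank.

**Theorem 8 (Hoffman's bound on lattices).** *Suppose $b+\bar A\xi\ge0$ is consistent. Then $\sup_nH_n<\infty$ if and only if each of $\hat A_J(\vartheta)$ and $\hat A_{J_0}(\vartheta)$ has constant rank for $\vartheta\in\mathbb R^d$. Otherwise there is $a>0$ such that $H_n\ge an$ for all large $n$.*

*Proof. Sufficiency.* Let $r:=\|g(x)\|_\infty>0$. We repair three groups of rows in turn.

*Rows in $J$.* Proposition 2 gives $x'\in z+\ker A_J$ and $r'=Kr$ such that $\|x-x'\|_\infty\le r'$ and every entry of $b+Ax'$ is at least $-r'$.

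*Rows in $J_0\setminus J$.* Every entry of $A(x-z)$ is at least $-K(r+1)$. Proposition 2, applied to the homogeneous system, gives $z'\in z+\ker A_{J_0}$ with $\|x-z'\|_\infty\le K(r+1)$. At $z'$, the rows in $J$ vanish and the rows in $J_0\setminus J$ are at least some fixed $\delta>0$. Put
$$x'':=(1-\theta)x'+\theta z',\qquad\theta:=\frac{r'}{r'+\delta}.$$
Then $x''$ satisfies all rows in $J_0$. Since $\theta\le\min\{1,r'/\delta\}$, we have $\|x''-x\|_\infty\le Kr$.

*The remaining rows.* At $x''$ these are violated by at most $Kr$. Choose $\xi_0$ with $\bar A\xi_0$ zero on $J_0$ and positive elsewhere. Adding the constant function $Kr\xi_0$ gives a solution.

The system is thus uniformly $\infty$-regular on the whole space. Theorem 4 shows that $H_n$ is bounded.

*Necessity and the lower bound.* Apply the error bound to $x/\tau$, multiply by $\tau$, and let $\tau\downarrow0$. Any cluster point of $\tau P_{C_n}(x/\tau)$ solves the homogeneous system. That system therefore also satisfies the error bound with constant $H_n$.

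The derivation of (14) works for each fixed $n$, with $\kappa=H_n$, and for both systems. Hence $H_n\ge1/\lambda$ for every nonzero singular value $\lambda$ of $\hat A_J(\vartheta)$ or $\hat A_{J_0}(\vartheta)$ with $\vartheta\in(2\pi/n)\mathbb Z^d$.

Suppose one of these symbols has maximal rank $R$, but smaller rank at $\vartheta_0$. Some $R\times R$ minor is a nonzero trigonometric polynomial, say of degree at most $L$ in each variable. For $n>2L$, it cannot vanish on a block of grid points with $2L+1$ consecutive points in each direction.

There is consequently a grid point within $K/n$ of $\vartheta_0$ at which the rank is $R$. Singular values are Lipschitz in $\vartheta$, so the $R$th singular value at that point lies in $]0,K/n]$. Thus $H_n\ge n/K$. □

**Corollary 3.** *For rational data, it is decidable whether Theorem 7(i) holds and, for linear inequalities, whether $\sup_nH_n<\infty$.*

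*Proof.* Replace $\cos\vartheta_j$ and $\sin\vartheta_j$ by variables on the unit circle. The criteria, including the choice of $z$ and $N$, become first-order sentences over the reals. The Tarski–Seidenberg procedure decides them. □

*Example 3.* For the inequalities $|x_s-x_t|\le1$ between lattice neighbours, $J$ is empty and $J_0$ contains all rows. The symbol vanishes at $\vartheta=0$, but not identically. The system has a size-independent error bound on each sup-norm ball, although $H_n\ge an$ for large $n$.

*Example 4.* Fractional perfect matchings are defined by $x_e\ge0$ and $\sum_{e\ni s}x_e=1$. On the square and triangular lattices, $J$ consists of the rows expressing the equation. The set $J_0$ contains all rows, and its symbol has full column rank.

On the square lattice, the equation has symbol $(1+e^{-\mathrm i\vartheta_1},\,1+e^{-\mathrm i\vartheta_2})$. This vanishes at $(\pi,\pi)$, so $H_n\ge an$ for large $n$. The triangular lattice adds the entry $1+e^{-\mathrm i(\vartheta_1+\vartheta_2)}$. The symbol then never vanishes, and $H_n$ is bounded.

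*Remark 3.* This section uses periodic boundary conditions and a fixed translation-invariant right-hand side. We do not know whether boundedness remains decidable for boxes with free boundary, or for the Hoffman constant maximized over all right-hand sides.
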